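# A Rank Criterion for Dispensing with Memory in Closed-Loop Stochastic Stackelberg Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global closed-loop solutions of nonlinear stochastic Stackelberg games with uncontrolled diffusion and strategies adapted to the noise. The drift is affine in the controls, the control sets are compact and convex, and the data are bounded and regular. The follower's input matrix is injective, his cost is strongly convex in his control, and his Hamiltonian satisfies the Isaacs condition. No convexity in the state is required. Suppose that the leader's input matrix has rank at least two and that its range is nowhere contained in the range of the follower's. We prove that smooth memoryless feedbacks, with no common bound on their gains, then give the leader the same optimistic value as strategies with full memory. If in addition the leader can always influence the follower's optimal cost, the optimistic and pessimistic values agree and equal the value of a single constrained control problem. The rank condition is sharp: every pair of constant input matrices violating it, with the follower's matrix injective, occurs in a game where memory is strictly valuable. The result fails for deterministic feedbacks, whatever the ranks.

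## 1 Introduction

In the hierarchical game of von Stackelberg [20], a leader commits to a strategy and a follower optimizes against it. When the game is dynamic, the worth of this commitment depends on what the strategy may observe. A leader who remembers the history of the state can answer a deviation with a lasting punishment. A leader who sees only the current state must forgive a follower who deviates and then steers back to the intended trajectory.

The two information patterns have been treated by different methods. With memory one uses threats. For deterministic games, see the team approach of Başar and Selbuz [3] and the work of Kononenko [9], Tolwinski [21] and Kleimenov [8], where the leader optimizes subject to the follower's security level. Buckdahn, Cardaliaguet and Rainer [5] use the same principle for Nash payoffs of stochastic differential games. Without memory one uses the maximum principle, following Papavassilopoulos and Cruz [17].

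Bensoussan, Chen and Sethi [4] carried the second method over to stochastic games. Because of the difficulty of the full history, they restrict the leader to feedbacks $u(t,\omega,x)$ that are adapted to the noise and have a bounded derivative in $x$. Assuming that the follower's response and the solution of his Hamiltonian system are unique, they derive necessary conditions for the leader. Zhang and Zhang [22] add convex control constraints. These results do not identify the leader's value or tell what is lost by giving up memory. Hernández, Hernández-Santibáñez, Hubert and Possamaï [7] treat the different pattern in which only the state history is observed. They also compare several patterns in a scalar example and ask how far the comparisons extend.

In this paper we determine when the restriction made in [4] costs nothing. The drift is $f_0+B_1u+B_2v$, where $u$ is the leader's control and $v$ the follower's. The relevant condition is

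$$\operatorname{rank}B_1(t,x)\ge2\quad\text{and}\quad \operatorname{range}B_1(t,x)\not\subset\operatorname{range}B_2(t,x)\qquad\text{for all }(t,x).\tag{R}$$

It holds for almost every pair of constant matrices if the leader has at least two controls and the follower has fewer controls than there are states. Under the standing assumptions (A1)–(A3) of section 2 we prove the following.

1. Under (R), memoryless feedbacks and arbitrary nonanticipative strategies give the same optimistic value. Under the further condition (S), which says that the leader can always influence the follower's optimal cost, the pessimistic values also agree with it. The common value is the infimum of the leader's cost over the pairs of controls along which the follower's remaining cost never exceeds his minmax cost (Theorem 4.2).
2. For constant $B_1$ and constant injective $B_2$, condition (R) is necessary and sufficient for memory to be worthless in all games with these matrices (Theorem 5.2).
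3. If only deterministic feedbacks are allowed, every such pair of matrices occurs in a game where memory is valuable (Proposition 5.1).

Values are defined through approximate best responses, and we do not claim that they are attained. The gain of each feedback is bounded, but there is no common bound. This is the strategy class of section 4.2 of the preprint version of [4].

For strategies with memory, the value formula is the expected counterpart of [8, 9, 21]. Our contribution is that smooth memoryless strategies reach it, together with the exact criterion. The proof makes the state itself record a deviation: once the follower has left a thin tube around the intended trajectory, he is kept from returning while the punishment goes on almost undisturbed.

This is an evasion problem, and (R) recalls the two-dimensional superiority condition of Pontryagin and Mishchenko [18], although (R) asks for only one direction that the follower lacks. Continuous feedbacks are known to be poor evaders, for topological reasons (Barabanova and Subbotin [2]). We overcome this by tossing coins with the Brownian motion. Randomness has been traded for memory in other settings, such as zero-sum timed games [16]. Our punishing feedback adapts the stochastic guide of Krasovskii and Kotel'nikova [10]; see also [1].

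Section 2 formulates the game. Section 3 studies threats and the constraint that binds every leader. Section 4 constructs the memoryless strategy and proves the main theorem. Section 5 proves the two converse results.

## 2 Problem formulation and definition of values

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, $d\ge1$, with first component $W^1$ and augmented filtration $\{\mathcal F_t\}$. Write $E_t=E[\,\cdot\,|\mathcal F_t]$. Stopping times take values in $[0,T]$, and a hitting time equals $T$ if the set is not hit. The state and the costs of the leader ($i=1$) and the follower ($i=2$) are

$$dx_t=f(t,x_t,u_t,v_t)\,dt+\sigma(t,x_t)\,dW_t,\qquad f=f_0(t,x)+B_1(t,x)u+B_2(t,x)v,\tag{2.1}$$

$$J_i(u,v)=E\Big[\int_0^Tg_i(t,x_t,u_t,v_t)\,dt+G_i(x_T)\Big],$$

with $x_0\in\mathbb R^n$ given. Put $H_2(t,x,u,v,p)=\langle p,f(t,x,u,v)\rangle+g_2(t,x,u,v)$. We assume throughout:

**(A1)** The control sets $U\subset\mathbb R^{m_1}$ and $V\subset\mathbb R^{m_2}$, $m_1,m_2\ge1$, are nonempty, compact and convex, and $U$ has interior points. The functions $f_0,B_i,\sigma,g_i,G_i$ are deterministic, bounded and Lipschitz. The matrix $\sigma$, which may be degenerate, has bounded $x$-derivatives of every order.

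**(A2)** The gradient $\partial_vg_2$ is bounded and continuous. For some $c_0>0$ we have $B_2^\top B_2\ge c_0I$ and

$$g_2(t,x,u,v')\ge g_2(t,x,u,v)+\langle\partial_vg_2(t,x,u,v),v'-v\rangle+c_0|v'-v|^2 .$$

**(A3)** $\max_u\min_vH_2=\min_v\max_uH_2=:H(t,x,p)$.

Condition (A3) holds, for example, if $g_2$ is the sum of a function of $(t,x,u)$ and a function of $(t,x,v)$. The letter $C$ denotes constants that depend only on these data.

A *plan* is a pair $(u,v)$ of progressively measurable processes with values in $U\times V$. Let $\mathcal V$ be the set of such processes $v$. By the usual stability estimate, two plans that are close in $L^1(dt\otimes P)$ have close costs, and their states are close in $E\sup_t|\cdot|$. The follower's remaining cost along a plan is the continuous process

$$Y_t=E_t\Big[\int_t^Tg_2(s,x_s,u_s,v_s)\,ds+G_2(x_T)\Big].$$

**Strategies with memory.** The class $\mathcal A$ consists of the maps $\alpha$ from $\mathcal V$ to the leader's control processes that are nonanticipative: if $v=v'$ up to a stopping time, then $\alpha(v)=\alpha(v')$ up to that time, both in the $dt\otimes P$-a.e. sense. Such a leader may use the histories of the noise, of the state and even of the follower's control.

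**Memoryless strategies.** The class $\mathcal U$ consists of the progressively measurable fields $u:[0,T]\times\Omega\times\mathbb R^n\to U$ that are $C^1$ in $x$ with bounded $\partial u/\partial x$. Inserting $u(t,x_t)$ in (2.1) identifies $\mathcal U$ with a subset of $\mathcal A$.

**Values.** The follower knows the strategy and observes $W$, so he optimizes over $\mathcal V$. Write $J_i(\alpha,v)=J_i(\alpha(v),v)$. Since his problem is not convex, we use the nonempty sets

$$\mathcal R_\varepsilon(\alpha)=\Big\{v\in\mathcal V:\ J_2(\alpha,v)\le\inf_{v'}J_2(\alpha,v')+\varepsilon\Big\},\qquad\varepsilon>0.$$

The optimistic and pessimistic values of a class $\mathcal C\subset\mathcal A$ are (compare [15])

$$J^-(\mathcal C)=\lim_{\varepsilon\downarrow0}\inf_{\alpha\in\mathcal C}\inf_{v\in\mathcal R_\varepsilon(\alpha)}J_1(\alpha,v),\qquad J^+(\mathcal C)=\lim_{\varepsilon\downarrow0}\inf_{\alpha\in\mathcal C}\sup_{v\in\mathcal R_\varepsilon(\alpha)}J_1(\alpha,v).$$

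Of the four numbers $J^\pm(\mathcal A)$ and $J^\pm(\mathcal U)$, the smallest is $J^-(\mathcal A)$ and the largest is $J^+(\mathcal U)$.

## 3 Stochastic Stackelberg games with memory

For $\eta\in[0,1]$, let $G_2^\eta$ be a mollification of $G_2$ at scale $\eta$, with $G_2^0=G_2$, and consider

$$\partial_t\Lambda^\eta+\tfrac12\operatorname{tr}\big((\sigma\sigma^\top+\eta^2I)D^2\Lambda^\eta\big)+H(t,x,D\Lambda^\eta)=0,\qquad\Lambda^\eta(T,\cdot)=G_2^\eta.\tag{3.1}$$

We use two groups of standard facts.

**(F1)** Equation (3.1) has a unique bounded, uniformly continuous viscosity solution, which is the value of the associated zero-sum game [6]. We call $\Lambda=\Lambda^0$ the follower's *minmax cost*. The game representation shows that $\Lambda^\eta$ is Lipschitz in $x$ uniformly in $\eta$, and that $|\Lambda^\eta-\Lambda|\le C\eta$. For $\eta>0$ the equation is semilinear and uniformly parabolic, and $\partial_t\Lambda^\eta$, $D\Lambda^\eta$, $D^2\Lambda^\eta$ are bounded and uniformly continuous [14, Chapters IV–V].

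**(F2)** Let $\underline\Lambda(t,x)$ be the value function for minimizing $J_2$ over both controls. It is bounded, Lipschitz in $x$ and $\frac12$-Hölder in $t$. Along every plan, $\underline\Lambda(t,x_t)+\int_0^tg_2\,ds$ is a submartingale [11]. If the controls are required to be constant on the cells of a uniform time grid, the resulting values converge uniformly to $\underline\Lambda$ as the mesh tends to zero [12].

The condition that the leader can always influence the follower's optimal cost reads

$$\Delta(t,x):=\Lambda(t,x)-\underline\Lambda(t,x)>0\qquad\text{for all }t<T,\ x\in\mathbb R^n.\tag{S}$$

It holds, for instance, if $g_2=k(u)+l(t,x,v)$ with $k$ not affine on $U$. In that case $H-\min_{u,v}H_2\ge c>0$, and the comparison principle gives $\Delta\ge c(T-t)$.

### 3.1 Threats

We first show that a smooth adapted feedback can nearly hold the follower to his minmax cost, and that no strategy can do more.

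**Lemma 3.1.** *Let $\varepsilon>0$.*

*(a) There is $\psi\in\mathcal U$, continuous in $(t,x)$ and smooth in $x$, such that for every plan and every stopping time $\tau$,*

$$EY_\tau\ge E\Lambda(\tau,x_\tau)-C\varepsilon-C\,E\int_\tau^T|u_t-\psi(t,x_t)|\,dt .$$

*(b) Let $\alpha\in\mathcal A$, $v\in\mathcal V$ and a stopping time $\tau$ be given. There is $v'\in\mathcal V$, equal to $v$ up to $\tau$, such that the plan $(\alpha(v'),v')$ satisfies $EY_\tau\le E\Lambda(\tau,x_\tau)+C\varepsilon$.*

*Proof.* We may assume $\varepsilon<1$.

*Step 1: a guide that is a function of the current state.* Let $\varrho(s)=(\sqrt2\cos2\pi ks)_{k=1}^n$, so that $\int_0^1\varrho\,ds=0$ and $\int_0^1\varrho\varrho^\top ds=I$. For an integer $N$, let $\Phi^\eta_t$ be the flow of smooth diffeomorphisms [13, Chapter 4] generated by

$$d\Phi=\sigma(t,\Phi)\,dW+\eta\varrho(Nt)\,dW^1 ,$$

and put $\Psi_t=\Phi_t^\eta\circ(\Phi^0_t)^{-1}$.

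For each $y$ and $p\ge2$, the difference $\Phi^\eta(y)-\Phi^0(y)$ and its first two derivatives are $O(\eta)$ in $L^p(\Omega;C[0,T])$, uniformly in $y$ and $N$. By Sobolev embedding, $\Psi_t$ tends to the identity in $C^1$ on compact sets as $\eta\to0$. The convergence is in probability, uniformly in $t$ and $N$.

Along any plan, $y_t=(\Phi_t^0)^{-1}(x_t)$ solves $\dot y=(D\Phi^0_t(y))^{-1}f(t,\Phi_t^0(y),u_t,v_t)$. Indeed, by the Itô–Wentzell formula, $\Phi^0$ maps the solution of this random ODE to a solution of (2.1). The same formula shows that $\xi_t=\Psi_t(x_t)=\Phi^\eta_t(y_t)$ satisfies

$$d\xi_t=D\Psi_t(x_t)f(t,x_t,u_t,v_t)\,dt+\sigma(t,\xi_t)\,dW_t+\eta\varrho(Nt)\,dW^1_t.\tag{3.2}$$

Choose $K$ with $P(\sup_t|x_t|\ge K)\le\varepsilon$ for all plans. Let $\vartheta$ be the first time at which the $C^1$ distance between $\Psi_t$ and the identity on $\{|x|\le2K\}$ reaches $\varepsilon$. Fix $\eta\in(0,\varepsilon]$ such that $P(\vartheta<T)\le\varepsilon$ for all $N$. Given a plan, let $\theta$ be the smaller of $\vartheta$ and the first time at which $|x_t|\ge K$. Then $P(\theta<T)\le2\varepsilon$ and

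$$E|\xi_{t\wedge\theta}-\xi_{s\wedge\theta}|^2\le C|t-s|.\tag{3.3}$$

*Step 2: averaging.* Let $F(s,t,y)$ be continuous and 1-periodic in $s$, with mean $\bar F(t,y)$. Freezing $(t,\xi_t)$ on intervals of length $1/N$ and using (3.3), we get

$$E\int_{\tau\wedge\theta}^\theta\big[F(Nt,t,\xi_t)-\bar F(t,\xi_t)\big]dt\to0\qquad(N\to\infty),\tag{3.4}$$

uniformly over plans and stopping times.

Define

$$Q(t,y,u,v)=H_2\big(t,y,u,v,D\Lambda^\eta(t,y)\big)-H\big(t,y,D\Lambda^\eta(t,y)\big).$$

This function is bounded by $C$ and is $C$-Lipschitz in $u$. Apply Itô's formula to $\Lambda^\eta(t,\xi_t)$ on $[\tau\wedge\theta,\theta]$. The covariance in (3.2) has mean $\sigma\sigma^\top+\eta^2I$ over a period. So by (3.4) and (3.1), the time derivative and the second-order term may together be replaced by $-H$. Replacing $x$ by $\xi$, $D\Psi$ by $I$ and $\Lambda^\eta$ by $\Lambda$ costs at most $C\varepsilon$, as does the event $\{\theta<T\}$. Hence for large $N$, for all plans and all $\tau$,

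$$\Big|E[Y_\tau-\Lambda(\tau,x_\tau)]-E\int_{\tau\wedge\theta}^\theta Q(t,\xi_t,u_t,v_t)\,dt\Big|\le C\varepsilon.\tag{3.5}$$

*Step 3: proof of (a).* The continuous function $q=\min_vQ$ satisfies $\max_uq=0$. By compactness there are $u_1,\dots,u_k\in U$ and a smooth partition of unity $\phi_1,\dots,\phi_k$ in $(t,y)$ such that $\sum_i\phi_i\,q(t,y,u_i)\ge-\varepsilon$ for $|y|\le K+1$.

Put $a_0=0$ and $a_i=\phi_1+\dots+\phi_i$. Let $\mu\ge0$ be smooth and 1-periodic, with integral one over a period and support within $\varepsilon/k$ of the integers. Set

$$\Gamma(s,t,y)=\sum_iu_i\int_{a_{i-1}(t,y)}^{a_i(t,y)}\mu(s-s')\,ds'.$$

This function is smooth and $U$-valued. Outside a set of $s\in[0,1]$ of measure at most $2\varepsilon$, it equals $u_i$ on $(a_{i-1},a_i)$. Thus $\int_0^1q(t,y,\Gamma(s,t,y))\,ds\ge-C\varepsilon$ for $|y|\le K+1$.

Take a smooth map $\iota:\mathbb R^n\to\{|x|\le2K\}$ with bounded derivative and with $\iota(x)=x$ for $|x|\le K$. Put

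$$\psi(t,x)=\Gamma\big(Nt,t,\Psi_{t\wedge\vartheta}(\iota(x))\big).$$

Then $\psi\in\mathcal U$, and before $\theta$ we have

$$Q(t,\xi_t,u_t,v_t)\ge q\big(t,\xi_t,\Gamma(Nt,t,\xi_t)\big)-C|u_t-\psi(t,x_t)|.$$

Since $\Gamma$ does not depend on $N$, assertion (a) follows from (3.4) and (3.5) for large $N$.

*Step 4: proof of (b).* By (A3) there is a Borel map $\hat v(t,y)$ with $\max_uQ(t,y,u,\hat v(t,y))=0$. Take a time grid $\{t_k\}$. After $\tau$, let $v'$ equal $\hat v(t_k,\xi_{t_k})$ on $(t_k,t_{k+1}]$. Since $\alpha$ is nonanticipative, this defines $v'$ by induction on $k$. By (3.3), the expected integral in (3.5) is at most $\varepsilon$ when the grid is fine. ∎

### 3.2 Acceptable plans

Call a plan *$\delta$-acceptable* if $E[Y_\tau-\Lambda(\tau,x_\tau)]\le\delta$ for every stopping time $\tau$. Let $J^*(\delta)$ be the infimum of $J_1$ over these plans. Since $Y_T=\Lambda(T,x_T)$, stopping at the first passage through a level $c>0$ shows that a $\delta$-acceptable plan satisfies

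$$P\Big(\sup_t\,[Y_t-\Lambda(t,x_t)]\ge c\Big)\le\delta/c.\tag{3.6}$$

In particular,

$$J^*(0)=\inf\big\{J_1(u,v):\ Y_t\le\Lambda(t,x_t)\text{ for all }t,\text{ a.s.}\big\}.\tag{3.7}$$

Call a plan *strictly acceptable* if, almost surely, $Y_t<\Lambda(t,x_t)$ for all $t<T$.

**Proposition 3.2.** *If $\alpha\in\mathcal A$ and $v\in\mathcal R_\delta(\alpha)$, then the plan $(\alpha(v),v)$ is $\delta$-acceptable. Hence $J^-(\mathcal A)\ge J^*(0+)$.*

*Proof.* Given $\tau$, take $v'$ from Lemma 3.1(b). The two plans coincide up to $\tau$, so

$$\delta\ge J_2(\alpha,v)-J_2(\alpha,v')\ge E[Y_\tau-\Lambda(\tau,x_\tau)]-C\varepsilon,$$

where $Y$ belongs to $(\alpha(v),v)$. Let $\varepsilon\to0$. ∎

**Proposition 3.3.** *Under (S), both $J^*(0+)$ and $J^*(0)$ equal the infimum of $J_1$ over strictly acceptable plans.*

*Proof.* Let $\varepsilon>0$ be small. We find $\delta>0$ such that every $\delta^2$-acceptable plan can be made strictly acceptable while $J_1$ changes by at most $C\sqrt\varepsilon$. This suffices. The idea is to give the follower, with a small probability, a continuation that is nearly ideal for him.

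For any plan, let $A$ be the continuous increasing part of the submartingale in (F2). Then

$$Y_t-\underline\Lambda(t,x_t)=E_t[A_T-A_t],\qquad E_t[A_{t'}-A_t]\le C\sqrt{t'-t}\quad(t\le t').\tag{3.8}$$

So strict acceptability means that $E_t[A_T-A_t]<\Delta(t,x_t)$ for $t<T$.

*Step 1: when to switch.* Choose $K$ with $P(\sup_t|x_t|\ge K)\le\varepsilon$ for all plans. Let $\Delta_0>0$ be the minimum of $\Delta$ on $[0,T-\varepsilon]\times\{|x|\le K\}$. Take a grid $t_k=kh$, $h=T/N$, with $2h\le\varepsilon$ and $C\sqrt{2h}\le\Delta_0/2$. Fix an integer $m\ge N/\varepsilon$ and put $\delta=\min\{\varepsilon,\Delta_0/(8m)\}$.

Given a $\delta^2$-acceptable plan, let $\vartheta$ be the first time at which $t\ge T-\varepsilon$, or $|x_t|\ge K$, or $Y_t-\Lambda(t,x_t)\ge\delta$. By (3.6), $P(\vartheta<T-\varepsilon)\le2\varepsilon$. Write $A'_t=A_{t\wedge\vartheta}$.

The quantiles of $W^1_{t_{k+1}}-W^1_{t_k}$ divide $\Omega$ into $m$ equally likely events independent of $\mathcal F_{t_k}$. Selecting one of them in an $\mathcal F_{t_k}$-measurable way, we obtain $O_k\in\mathcal F_{t_{k+1}}$ with $P(O_k)=1/m$ and

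$$E_{t_k}\big[1_{O_k}(A'_T-A'_{t_{k+1}})\big]\ge\tfrac1mE_{t_k}\big[A'_T-A'_{t_{k+1}}\big].$$

Let $\theta_0$ be the smaller of $\vartheta$ and the first $t_{k+1}$ for which $O_k$ occurs. Then $P(\theta_0<T-\varepsilon)\le3\varepsilon$.

Fix $t<T-\varepsilon$, and let $t_k$ be the first grid point not less than $t$. We have $A'_T-A'_{\theta_0}\ge1_{O_k}(A'_T-A'_{t_{k+1}})$. Together with (3.8), this gives on $\{t<\theta_0\}$

$$\begin{aligned}E_t[A_{\theta_0}-A_t]&\le\big(1-\tfrac1m\big)E_t[A'_T-A'_t]+\tfrac{\Delta_0}{2m}\\&\le\big(1-\tfrac1m\big)\big(\Delta(t,x_t)+\delta\big)+\tfrac{\Delta_0}{2m}\le\Delta(t,x_t)-3\delta.\end{aligned}\tag{3.9}$$

*Step 2: how to continue.* For any $\delta'>0$, a plan can be changed after a stopping time $\theta$ so that $E_t[A_T-A_t]\le\delta'$ for all $t\ge\theta$. By (F2), it is enough to take a fine grid and to follow an optimal Markov policy of the grid problem from the first grid point at or after $\theta$.

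Let $D_j=[0,(1-2^{-j})T)\times\{|x|<j\}$, and choose $\delta_j>0$ with

$$\sum_{i\ge j}\delta_i\le\min\Big\{\delta,\ \tfrac12\min_{\overline{D_j}}\Delta\Big\}\qquad(j\ge1).$$

For $j=1,2,\dots$, change the plan after $\theta_{j-1}$ with accuracy $\delta_j$, and let $\theta_j$ be the first time $t\ge\theta_{j-1}$ with $(t,x_t)\notin D_j$. Paths are bounded, so $\theta_j\uparrow T$ and we obtain a plan on $[0,T]$.

Up to $\theta_j$, the process $A$ depends only on the plan up to $\theta_j$. Hence the final plan satisfies

$$E_t[A_T-A_t]\le\sum_{i\ge j}\delta_i\le\tfrac12\Delta(t,x_t)\qquad\text{on }\{\theta_{j-1}\le t<\theta_j\}.$$

By (3.9), it satisfies $E_t[A_T-A_t]\le\Delta(t,x_t)-2\delta$ on $\{t<\theta_0\}$. By continuity, these bounds hold for all $t$ simultaneously. The new plan is therefore strictly acceptable. With probability at least $1-3\varepsilon$ it agrees with the old one on $[0,T-\varepsilon]$, so $J_1$ changes by at most $C\sqrt\varepsilon$. ∎

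## 4 Stochastic memoryless Stackelberg games

A leader with memory can follow a plan until the state leaves a small neighborhood of the planned trajectory, and use $\psi$ from then on. We now imitate this irreversible switch by a smooth function of the current state.

### 4.1 A trigger without memory

The leader will cooperate in a thin tube around the planned trajectory and punish outside a wider one. In the layer between them, he pushes the state gently in a direction that the follower cannot counteract. The push points away from a surface whose position is redrawn at random, so the follower cannot balance on that surface and travel back along it.

The follower could still shelter inside the layer. To prevent this, the plan asks him at brief intervals for a control on the boundary of $V$. During these intervals the leader's second direction drives the state out of the layer.

**Proposition 4.1.** *Assume (R). Let $(\bar u,\bar v)$ be a plan with state $\bar x$, let $\psi\in\mathcal U$ be continuous in $(t,x)$ and smooth in $x$, and let $\varepsilon>0$. There is $u\in\mathcal U$, smooth in $x$, with the following properties.*

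*(i) For some $v^\circ\in\mathcal V$, with resulting state $x^\circ$,*

$$E\int_0^T\big(|u(t,x_t^\circ)-\bar u_t|+|v_t^\circ-\bar v_t|\big)dt\le C\varepsilon .$$

*(ii) For every $v\in\mathcal V$, with resulting state $x$, there is a stopping time $\tau$ such that*

$$E\Big[\sup_{t\le\tau}|x_t-\bar x_t|+\int_0^\tau|u(t,x_t)-\bar u_t|\,dt+\int_\tau^T|u(t,x_t)-\psi(t,x_t)|\,dt\Big]\le C\varepsilon .$$

*Proof.* Replace $\bar u$ by a backward moving average, and contract $\bar u$ and $\psi$ slightly toward an interior point of $U$. By stability we may thus assume that $\bar u$ is continuous, and that $\bar u$ and $\psi$ take values in a compact convex set $U'\subset\operatorname{int}U$. We shall choose small parameters $a,\kappa,\ell,r$, in this order. None of them depends on $v$.

*Step 1: two directions.* By (R), at each $(t,x)$ there is $\nu\in\ker B_2^\top$ with $B_1^\top\nu\ne0$. There is also $\nu'$ such that $B_1^\top\nu$ and $B_1^\top\nu'$ are independent. Hence there are $e,e'\in\mathbb R^{m_1}$ with

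$$B_2^\top\nu=0,\qquad\langle\nu,B_1e\rangle=\langle\nu',B_1e'\rangle=1,\qquad\langle\nu,B_1e'\rangle=\langle\nu',B_1e\rangle=0.\tag{4.1}$$

The orthogonal projection onto $\ker B_2^\top$ is continuous by (A2), so these vectors can be chosen continuously near each point.

Fix $K$ with $P(\sup_t|\bar x_t|>K)\le\varepsilon$. A finite covering gives a Borel choice of the four vectors for $|x|\le K$, with norms at most some $M\ge1$. Set them equal to zero for $|x|>K$. Fix $a\in(0,1)$ with

$$2aM\le\min\{\varepsilon,\operatorname{dist}(U',\mathbb R^{m_1}\setminus U)\}.$$

Let $\kappa\le\min\{\varepsilon,\frac12\}$ be positive and so small that $C_1\kappa\le a/2$. Here $C_1$ is the constant appearing in Step 4, which depends only on the data, on $M$ and on the Lipschitz constant of $\psi$ in $x$.

*Step 2: the reference trajectory.* Divide $[0,T]$ into *blocks* $[s_j,s_{j+1})$ of equal length $\ell\le\kappa$. Let $B_1^j,B_2^j,\nu_j,\nu_j',e_j,e_j'$ be the values at $(s_j,\bar x_{s_j})$. Changing the signs of both $\nu_j$ and $e_j$ if necessary, we arrange that

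$$\big\langle\nu_j,B_1^j\big(\psi(s_j,\bar x_{s_j})-\bar u_{s_j}\big)\big\rangle\ge0.\tag{4.2}$$

Put

$$\mathcal I=[0,T]\cap\bigcup_{i\ge0}\,[i\ell^2,i\ell^2+\ell^3],$$

a set of measure at most $(T+1)\ell$. Let $v^\circ=\bar v$ outside $\mathcal I$. On the part of $\mathcal I$ in block $j$, let $v^\circ$ be an $\mathcal F_{s_j}$-measurable maximizer of $\langle\nu_j',B_2^jv\rangle$ over $v\in V$. Let $x^\circ$ be the state of the plan $(\bar u,v^\circ)$. Then $E\sup_t|x^\circ_t-\bar x_t|\to0$ as $\ell\to0$.

For any plan with state $x$, the difference $z=x-x^\circ$ satisfies

$$dz_t=b_t\,dt+\sum_i\Sigma_t^iz_t\,dW_t^i,$$

where $b$ is the difference of the drifts and $|b|,|\Sigma^i|\le C$. Let $X$ solve $dX=\sum_i\Sigma^iX\,dW^i$ with $X_0=I$. Then $z_t=X_tX_s^{-1}z_s+\int_s^tX_tX_q^{-1}b_q\,dq$. Consequently, for all $s<t$,

$$\Big|z_t-z_s-\int_s^tb_q\,dq\Big|\le\Xi\,(t-s)^{1/4}\big(|z_s|+C(t-s)\big),\qquad\Xi:=\sup_{s<t}\frac{|X_tX_s^{-1}-I|}{(t-s)^{1/4}}.\tag{4.3}$$

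Moment bounds for $X$ and $X^{-1}$ and Kolmogorov's criterion give $E\Xi\le C$, uniformly over plans.

Let $\Omega_1$ be the event on which

- $\sup_t|\bar x_t|\le K$ and $\sup_t|x_t^\circ-\bar x_t|\le\kappa$;
- the processes $\bar x_t$, $\bar u_t$ and $\psi(t,\bar x_t)$ oscillate by at most $\kappa$ on each block;
- $\Xi\,\ell^{1/4}\le\kappa$.

Fix $\ell$ so small that $E\sup_t|x_t^\circ-\bar x_t|\le\varepsilon$ and $P(\Omega_1)\ge1-3\varepsilon$ for every plan. On $\Omega_1$,

$$|z_t-z_s|\le\tfrac12|z_s|+C(t-s)\qquad\text{for }0\le t-s\le\ell.\tag{4.4}$$

*Step 3: the feedback.* Let $r>0$ be small and put $R=r^{9/10}$. Set $t_k=8kr/a$. Define an adapted process of coin tosses by $\gamma_t=1$ on $[0,t_1)$ and

$$\gamma_t=\operatorname{sgn}\big(W^1_{t_k}-W^1_{t_k-r^2}\big)\qquad\text{on }[t_k,t_{k+1}),\ k\ge1,$$

with $\operatorname{sgn}0=1$. Take smooth functions $\chi:\mathbb R\to[0,1]$ and $S:\mathbb R\to[-1,1]$ such that $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $S(y)=\operatorname{sgn}y$ for $|y|\ge1$.

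For $t$ in block $j$, write $z=x-x_t^\circ$ and $\lambda=\chi(|z|/R)$, and define

$$\begin{aligned}u(t,x)=\bar u_t+\chi\Big(\frac{|z|}r\Big)\Big\{&a\Big[(1-\lambda)\,S\Big(\frac{\langle\nu_j,z\rangle}r+2\gamma_t\Big)+\lambda\Big]e_j\\&-a1_{\mathcal I}(t)\,e_j'+\lambda1_{\mathcal I^c}(t)\big(\psi(t,x)-\bar u_t\big)\Big\}.\end{aligned}\tag{4.5}$$

This is a convex combination of $\bar u_t$ and $\psi(t,x)$ plus a vector of norm at most $2aM$, so it lies in $U$. It is adapted and smooth in $x$, with bounded derivative. Since $u(t,x_t^\circ)=\bar u_t$, the control $v^\circ$ produces the state $x^\circ$. This proves (i).

Now fix $v\in\mathcal V$, with state $x$ and $z=x-x^\circ$. Let $\tau$ be the first time at which $|z_t|\ge R$. Before $\tau$ we have $|z|\le R$ and $|u-\bar u|\le\varepsilon$. This bounds the first two terms in (ii) once $R\le\varepsilon$. It remains to bound the third.

*Step 4: three pathwise estimates.* Work on $\Omega_1$. Let $[s,t]$ lie in the closure of block $j$, and suppose $|z_s|\le\ell$. By (4.4), both $x$ and $x^\circ$ stay within $C\kappa$ of $\bar x_{s_j}$ on $[s,t]$. Hence on this interval

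$$\big|b-B_1^j(u-\bar u)-B_2^j(v-v^\circ)\big|\le C\kappa .$$

Put

$$\zeta=\langle\nu_j,z\rangle,\qquad\zeta'=\langle\nu'_j,z\rangle,\qquad\mathcal E_{s,t}=M\big((t-s)/\ell\big)^{1/4}|z_s|.$$

Take the inner product of the vector in (4.3) with $\nu_j$ or $\nu_j'$, and use (4.1) and (4.5). Apart from a term bounded by $\mathcal E_{s,t}$, all errors together are at most $C_1\kappa(t-s)\le\frac a2(t-s)$. We obtain three estimates.

If $2r\le|z|\le R$ on $[s,t]$, then

$$\Big|\zeta_t-\zeta_s-a\int_s^tS(\zeta_q/r+2\gamma_q)\,dq\Big|\le\tfrac a2(t-s)+\mathcal E_{s,t}.\tag{4.6}$$

If $|z|\ge2R$ on $[s,t]$, then by (4.2)

$$\zeta_t-\zeta_s\ge\tfrac a2(t-s)-\mathcal E_{s,t}.\tag{4.7}$$

If $[s,t]\subset\mathcal I$ and $|z|\ge2r$ on $[s,t]$, then $\langle\nu_j',B_2^j(v-v^\circ)\rangle\le0$ by the choice of $v^\circ$, and so

$$\zeta'_t-\zeta'_s\le-\tfrac a2(t-s)+\mathcal E_{s,t}.\tag{4.8}$$

*Step 5: the layer repels.* Call $k\ge1$ *favorable* if $\gamma_{t_k}=\operatorname{sgn}\zeta_{t_k-r^2}$, where $\zeta$ is taken in the block containing $t_k-r^2$. Conditionally on $\mathcal F_{t_k-r^2}$, this has probability $\frac12$, whatever $v$ is.

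Let $k_0=\lceil\log^2r\rceil$. The probability that some $k_0$ consecutive indices are all unfavorable is at most $(T/r)2^{-k_0}$, which is below $\varepsilon$ for small $r$. Remove this event from $\Omega_1$ and call the remainder $\Omega_2$. On $\Omega_2$, every subinterval of $[0,T]$ of length

$$\ell_0:=8(k_0+2)r/a$$

contains $[t_k-r^2,t_k]$ for some favorable $k$. Note that $\ell_0=o(R)$ as $r\to0$.

We claim the following on $\Omega_2$, for small $r$. If $[s,t]$ lies in the closure of one block, $t-s\le R$, and $2r\le|z|\le R$ on $[s,t]$, then

$$t-s\le\ell_0+\tfrac2a\big(M|z_t|+r\big).\tag{4.9}$$

On subintervals of $[s,t]$ we have $\mathcal E\le M\ell^{-1/4}r^{9/8}\le r/4$. Suppose $t-s>\ell_0$, and take a favorable $k$ with $[t_k-r^2,t_k]\subset[s,s+\ell_0]$. The two signs are symmetric, so let $\gamma_{t_k}=1$. Then $\zeta_{t_k-r^2}\ge0$, and (4.6) gives $\zeta_{t_k}\ge-r/2$. Consider, for $q\ge t_k$, the inequality

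$$\zeta_q\ge-r+\tfrac a2(q-t_k).\tag{4.10}$$

As long as it holds, the integrand in (4.6) equals $1$. Before $t_{k+1}$ this is because $\gamma=1$ and $\zeta\ge-r$. From $t_{k+1}$ on it is because $\zeta\ge3r$. So (4.6) improves (4.10) to $\zeta_q\ge-\frac34r+\frac a2(q-t_k)$. By continuity, (4.10) persists up to $q=t$, which proves (4.9).

*Step 6: no return.* We show that on $\Omega_2$, for small $r$, the process $|z|$ never comes back to $2r$ after reaching $R$. Suppose it first does so at time $t^*$. By (4.4), the last passage from $R$ to $2r$ takes time at least $cR$, where $c\in(0,1]$ depends only on the data. Thus $2r\le|z|\le R$ on $[t^*-cR,t^*]$.

This interval has at most one block endpoint in its interior. If it has none, (4.9) gives $cR=o(R)$. If it has one, say $s'$, then (4.9) on $[s',t^*]$ gives $t^*-s'=o(R)$, and (4.4) gives $|z_{s'}|=o(R)$. Applying (4.9) on $[t^*-cR,s']$, we again find $cR=o(R)$. All these bounds are deterministic and independent of $v$, so we have a contradiction for small $r$.

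*Step 7: no shelter.* Work on $\Omega_2\cap\{\tau<T\}$ and fix a block. Let $s\le t$ be the first and last times in its closure, not earlier than $\tau$, at which $|z|\le2R$, if there are any.

Every excursion of $|z|$ above $2R$ within $[s,t]$ begins and ends at $2R\le\ell$. By (4.7) it lasts at most $12MR/a$. Therefore (4.4) gives $|z|\le C_2R$ on all of $[s,t]$, with $C_2$ independent of $r$ and $v$.

If $t-s\ge2\ell^2$, then $[s,t]$ contains an interval of $\mathcal I$ of length $\ell^3$. On it $|z|\ge2r$ by Step 6, and $|z|\le C_2R\le\ell$ for small $r$. Then (4.8) yields $a\ell^3/2\le3MC_2R$, which is false for small $r$. Hence $t-s<2\ell^2$.

Summing over the blocks, we find that after $\tau$ the set $\{|z|\le2R\}$ is occupied for a time at most $2T\ell$. At all other times after $\tau$ that are not in $\mathcal I$, formula (4.5) gives $u=\psi+ae_j$, so $|u-\psi|\le\varepsilon$. Since $\ell\le\varepsilon$ and $P(\Omega_2)\ge1-4\varepsilon$, the third term in (ii) is at most $C\varepsilon$. ∎

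### 4.2 The leader's value

**Theorem 4.2.** *Assume (A1)–(A3) and (R). Then*

$$J^-(\mathcal U)=J^-(\mathcal A)=J^*(0+).$$

*If (S) also holds, then*

$$J^\pm(\mathcal U)=J^\pm(\mathcal A)=\inf\big\{J_1(u,v):\ Y_t\le\Lambda(t,x_t)\text{ for all }t,\text{ a.s.}\big\},\tag{4.11}$$

*where the infimum is over plans. Feedbacks that are smooth in $x$ suffice in both statements.*

*Proof.* Fix a plan $(\bar u,\bar v)$, with state $\bar x$, remaining cost $\bar Y$ and costs $\bar J_i$. For $\varepsilon>0$, take $\psi$ from Lemma 3.1(a), and then $u_\varepsilon$ and $v_\varepsilon^\circ$ from Proposition 4.1. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in the follower's control. By (i),

$$J_i(u_\varepsilon,v_\varepsilon^\circ)=\bar J_i+o(1),\qquad i=1,2.\tag{4.12}$$

Let $v\in\mathcal V$, and take $\tau$ from (ii). Subtracting the equations for $x$ and $\bar x$, and using (ii) and the Burkholder–Davis–Gundy inequality, we get

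$$E\sup_{t\le\tau}\Big|\int_0^tB_2(s,\bar x_s)(v_s-\bar v_s)\,ds\Big|=o(1).$$

It follows that

$$E\int_0^\tau\big\langle p_s,B_2(s,\bar x_s)(v_s-\bar v_s)\big\rangle ds=o(1)$$

for each fixed bounded step process $p$. By approximation in $L^1(dt\otimes P)$, the same holds for each fixed bounded measurable $p$. Choose $p=B_2(B_2^\top B_2)^{-1}\partial_vg_2$, evaluated along $(\bar x,\bar u,\bar v)$. Then (A2) and (ii) give

$$E\int_0^\tau g_2(t,x,u_\varepsilon,v)\,dt\ge E\int_0^\tau\big[g_2(t,\bar x,\bar u,\bar v)+c_0|v-\bar v|^2\big]dt-o(1).$$

Lemma 3.1(a) and (ii) give $EY_\tau\ge E\Lambda(\tau,\bar x_\tau)-o(1)$. Adding the two estimates, we obtain

$$J_2(u_\varepsilon,v)\ge\bar J_2+E\big[\Lambda(\tau,\bar x_\tau)-\bar Y_\tau\big]+c_0E\int_0^\tau|v-\bar v|^2dt-o(1).\tag{4.13}$$

Suppose first that the plan is $\delta$-acceptable, with $\delta>0$. By (4.12) and (4.13), $v_\varepsilon^\circ\in\mathcal R_{2\delta}(u_\varepsilon)$ for small $\varepsilon$. Therefore

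$$\inf_{u\in\mathcal U}\ \inf_{v\in\mathcal R_{2\delta}(u)}J_1(u,v)\le J^*(\delta).$$

Letting $\delta\to0$ gives $J^-(\mathcal U)\le J^*(0+)$. With Proposition 3.2, this proves the first assertion.

Suppose next that the plan is strictly acceptable, and let $v\in\mathcal R_\varepsilon(u_\varepsilon)$. By (4.12), the left side of (4.13) is at most $\bar J_2+o(1)$. The two expectations on the right are nonnegative, so both are $o(1)$.

For each $T'<T$, the random variable $\min_{t\le T'}[\Lambda(t,\bar x_t)-\bar Y_t]$ is positive almost surely and does not depend on $\varepsilon$ or $v$. Hence $P(\tau\le T')=o(1)$. Together with (ii), this shows that

$$\sup_{v\in\mathcal R_\varepsilon(u_\varepsilon)}E\int_0^T\big(|u_\varepsilon(t,x_t)-\bar u_t|+|v_t-\bar v_t|\big)dt\to0 .\tag{4.14}$$

Thus $J^+(\mathcal U)\le\bar J_1$. Under (S), Propositions 3.3 and 3.2 now give

$$J^+(\mathcal U)\le J^*(0)=J^*(0+)\le J^-(\mathcal A),$$

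and (4.11) follows from (3.7). ∎

**Remark 4.1.** Condition (R) was used only in Proposition 4.1. Consider the strategy that plays $\bar u$ until $|x_t-\bar x_t|$ reaches $\varepsilon$, and $\psi$ afterwards. It has properties (i) and (ii), with $v^\circ=\bar v$, whether or not (R) holds. So the formulas for $J^\pm(\mathcal A)$ in Theorem 4.2 hold without (R). This strategy uses only the histories of $x$ and $W$, which is the closed-loop perfect state pattern of [4].

**Remark 4.2.** Problem (4.11) has one decision maker and no adjoint equation. By martingale representation, $dY=-g_2\,dt+Z\,dW$ with $Y_T=G_2(x_T)$. As in continuous-time contract theory [19], one may regard $Y_0$ and $Z$ as controls. Then (4.11) is a control problem for $(x,Y)\in\mathbb R^{n+1}$ with a terminal target and the state constraint $Y\le\Lambda(t,x)$.

## 5 The Stackelberg games with constant input matrices

In this section $B_1$, $B_2$ and $\sigma$ are constant, $B_2$ is injective, and $x_0=0$. Let $U$ be the closed unit ball and $V$ the closed ball of radius $\rho\ge1$. Fix unit vectors $\beta\in\mathbb R^{m_1}$ and $\mathbf e\in\mathbb R^{m_2}$. For $L\ge2$, take

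$$g_1=|v|^2,\qquad g_2=|v|^2-L(1-t)^+\langle\mathbf e,v\rangle+\langle\beta,u\rangle,\qquad G_1=G_2=0,\qquad T=3+L\rho.\tag{5.1}$$

The costs do not involve the state, which serves only as a record. For every bounded Lipschitz $f_0$, assumptions (A1)–(A3) hold. So does (S), since $\Delta=2(T-t)$.

Let $\alpha$ play $0$ until the state leaves the trajectory of the plan $(0,0)$, and $\beta$ afterwards. Since $B_2$ is injective, the switch occurs as soon as $\int_0^t|v|\,ds>0$. If it occurs before time $1$, the punishment is at least $T-1$, which exceeds the follower's largest possible gain $L\rho/2$. Hence $J_2(\alpha,v)\ge J_1(\alpha,v)$ for all $v$, while $J_2(\alpha,0)=0$. Therefore

$$J^\pm(\mathcal A)=0.\tag{5.2}$$

To bound the memoryless value from below, we shall choose $f_0$, $\rho$ and $\beta$ so that the following holds with a constant $C_*$ independent of $L$ and $T$.

**Return property.** For every memoryless $u$ and every $v^*$ with $J_1(u,v^*)\le\varepsilon$, there is a control $v$, equal to $\mathbf e$ on $[0,1]$, such that

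$$E\int_0^T\big(|v_t|^2-|v^*_t|^2+\langle\beta,u_t-u_t^*\rangle\big)dt\le C_*+o(1).\tag{5.3}$$

Here $u_t=u(t,x_t)$ and $u^*_t=u(t,x^*_t)$, where $x$ and $x^*$ are the states under $v$ and $v^*$. The term $o(1)$ tends to zero with $\varepsilon$, uniformly in $u$ and $v^*$.

Given this property, take $L=2C_*+2$. Then

$$J_2(u,v)-J_2(u,v^*)\le C_*-L/2+o(1)=-1+o(1).$$

So for some $\varepsilon>0$, no $v^*\in\mathcal R_\varepsilon(u)$ has $J_1(u,v^*)\le\varepsilon$, whatever $u$ is. The optimistic memoryless value is then positive.

### 5.1 The deterministic case revisited

The obstruction here is a fixed point argument, in the spirit of [2].

**Proposition 5.1.** *Let $\sigma=0$. For every $B_1$ and every injective $B_2$ there is a game (5.1) with the following property. If strategies and responses are required to be deterministic, the optimistic memoryless value is positive, while both values with memory are zero. If $(B_1,B_2)$ satisfies (R), adapted memoryless strategies give the value zero in the same game.*

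*Proof.* The strategy $\alpha$ above is deterministic, and the last assertion follows from Theorem 4.2 and (5.2). It remains to verify the return property for deterministic $u$ and $v^*$.

Since $B_2\ne0$, there is a matrix $A_0$ such that $(A_0,B_2)$ is controllable. Let

$$\mathcal G=\int_1^2e^{A_0(2-t)}B_2B_2^\top e^{A_0^\top(2-t)}dt$$

be the corresponding Gramian. Take $f_0(x)=A_0x$ for the moment. For $y\in\mathbb R^n$, let $v^y=\mathbf e$ on $[0,1]$ and $v^y_t=B_2^\top e^{A_0^\top(2-t)}\mathcal G^{-1}y$ on $(1,2]$. The resulting state satisfies $x^y_2-x_2^*=y-\Theta(y)$, where

$$\Theta(y)=-\int_0^2e^{A_0(2-t)}\Big[B_1\big(u(t,x^y_t)-u^*_t\big)+B_2\big(\mathbf e1_{\{t\le1\}}-v^*_t\big)\Big]dt .$$

The map $\Theta$ is continuous. When $\varepsilon$ is so small that $\int_0^2|v^*|\,dt\le1$, it is bounded by a constant $C_3$ depending only on $A_0$, $B_1$ and $B_2$.

Choose $\rho$ so that $|v^y|\le\rho$ whenever $|y|\le C_3$. Then make $f_0$ bounded by truncating it outside a ball that no trajectory can leave before time $2$. Brouwer's theorem gives $y$ with $|y|\le C_3$ and $x^y_2=x^*_2$. From time $2$ on, the follower plays $v^*$, and the two trajectories coincide. Thus (5.3) holds with $C_*=2(\rho^2+2)$. ∎

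### 5.2 The stochastic case

**Theorem 5.2.** *Let $B_1$ and $B_2$ be constant, with $B_2$ injective. The following are equivalent.*

*(a) $\operatorname{rank}B_1\ge2$ and $\operatorname{range}B_1\not\subset\operatorname{range}B_2$.*

*(b) $J^-(\mathcal U)=J^-(\mathcal A)$ in every game with these input matrices that satisfies (A1)–(A3).*

*(c) $J^+(\mathcal U)=J^+(\mathcal A)$ in every such game that also satisfies (S).*

*If (a) fails, then for every constant $\sigma$ there is a game satisfying (A1)–(A3) and (S) with $J^-(\mathcal U)>J^+(\mathcal A)$.*

*Proof.* Theorem 4.2 shows that (a) implies (b) and (c). The converse implications follow from the last assertion. To prove it, we verify the return property when (a) fails. The event

$$\Omega_0=\Big\{\int_0^T|v_t^*|\,dt\le\tfrac1{12}\Big\}$$

has probability $1-o(1)$, so its complement contributes $o(1)$ to (5.3).

*Case 1: $\operatorname{range}B_1\subset\operatorname{range}B_2$.* Write $B_1=B_2F$, and let $|F|$ be the operator norm. Take $f_0=0$ and $\rho=2|F|+1$. Then $x-x^*=B_2\xi$, where $\xi_0=0$ and

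$$\dot\xi=v-v^*+F\big(u(t,x^*+B_2\xi)-u(t,x^*)\big).$$

Let the follower play $\mathbf e$ on $[0,1]$, then $-\rho\xi/|\xi|$ until the first time $\theta\ge1$ at which $\xi=0$, and then $v^*$. The equation is locally Lipschitz away from $\xi=0$, so this defines an adapted control.

On $\Omega_0$ we have $|\xi_1|\le\rho+\frac1{12}$. On $(1,\theta)$ we have $\frac d{dt}|\xi|\le-1+|v^*|$. Hence $\theta\le\rho+2$ on $\Omega_0$. After $\theta$ the trajectories coincide. So (5.3) holds with $C_*=(\rho+2)(\rho^2+2)$.

*Case 2: $B_1=b\beta^\top$ with $|\beta|=1$ and $b\notin\operatorname{range}B_2$.* This is the only other way in which (a) can fail. Use this $\beta$ in (5.1), with $\rho=1$. Choose $w\in\mathbb R^n$ with $B_2^\top w=\mathbf e$ and $\langle w,b\rangle=0$. Put

$$f_0(x)=-24\,b\,[\langle w,x\rangle]_K,$$

where $[\,\cdot\,]_K$ denotes truncation at $\pm K$. Along every plan, $\langle w,x_t\rangle=\int_0^t\langle\mathbf e,v_s\rangle ds+\langle w,\sigma W_t\rangle$. Once $L$ and $T$ are fixed, we can therefore choose $K$ so that the truncation is inactive on $[0,3]$ for all plans, outside one event of probability at most $1/T$. The integrand in (5.3) is at most $3$, so this event contributes at most $3$. We work on the rest of $\Omega_0$.

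We have $x-x^*=B_2\xi+b\eta$, where $\xi_t=\int_0^t(v_s-v_s^*)\,ds$, $\eta_0=0$, and

$$\dot\eta=\langle\beta,u_t-u^*_t\rangle-24\langle\mathbf e,\xi\rangle\qquad\text{on }[0,3].\tag{5.4}$$

As before, the follower plays $\mathbf e$ on $[0,1]$, then $-\xi/|\xi|$ until $\xi$ vanishes at a time $\theta$, and then $v^*$. We have $\theta\le3$ and $|\xi|\le2$.

On $[0,1]$ we have $\langle\mathbf e,\xi_t\rangle\ge t-\frac1{12}$. On $[1,\theta]$ we have $\langle\mathbf e,\xi_t\rangle\ge-\frac1{12}$, because the derivative of this quantity is at least $-|v^*|$ whenever the quantity is negative. Therefore

$$\tfrac14\le\int_0^\theta\langle\mathbf e,\xi_t\rangle\,dt\le6,$$

and (5.4) gives $\eta_\theta\le2\theta-6\le0$.

After $\theta$ we have $\xi=0$, so $f_0(x)=f_0(x^*)$ and

$$\dot\eta=\big\langle\beta,u(t,x^*+b\eta)-u(t,x^*)\big\rangle .$$

This equation is Lipschitz in $\eta$ and has the zero solution, so $\eta$ cannot become positive. Consequently

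$$\int_0^T\langle\beta,u_t-u_t^*\rangle\,dt=\eta_T+24\int_0^\theta\langle\mathbf e,\xi_t\rangle\,dt\le144 .$$

The follower's additional effort costs at most $3$. Thus (5.3) holds with $C_*=150$.

In both cases $J^-(\mathcal U)>0$, while $J^+(\mathcal A)=0$ by (5.2). ∎

**Remark 5.1.** The two cases explain the two parts of (R). If the leader has no direction of his own, a strong follower can steer back to the planned trajectory. If the leader has a single direction, the follower can place the state so that the punishment itself brings it back. Theorem 5.2 concerns all games with given input matrices; memory may still be worthless in a particular game that violates (R).

## References

[1] Yu. Averboukh, Approximate solutions of continuous-time stochastic games, *SIAM J. Control Optim.* 54 (2016).

[2] N. N. Barabanova and A. I. Subbotin, On continuous evasion strategies in game problems on the encounter of motions, *J. Appl. Math. Mech.* 34 (1970).

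[3] T. Başar and H. Selbuz, Closed-loop Stackelberg strategies with applications in the optimal control of multilevel systems, *IEEE Trans. Automat. Control* 24 (1979).

[4] A. Bensoussan, S. Chen and S. P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games, *SIAM J. Control Optim.* 53 (2015); preprint arXiv:1210.3124.

[5] R. Buckdahn, P. Cardaliaguet and C. Rainer, Nash equilibrium payoffs for nonzero-sum stochastic differential games, *SIAM J. Control Optim.* 43 (2004).

[6] W. H. Fleming and P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, *Indiana Univ. Math. J.* 38 (1989).

[7] C. Hernández, N. Hernández-Santibáñez, E. Hubert and D. Possamaï, Closed-loop equilibria for Stackelberg games: a story about stochastic targets, arXiv:2406.19607.

[8] A. F. Kleimenov, *Nonantagonistic Positional Differential Games* (in Russian), Nauka, Ekaterinburg, 1993.

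[9] A. F. Kononenko, On multi-step conflicts with information exchange, *USSR Comput. Math. Math. Phys.* 17 (1977).

[10] N. N. Krasovskii and A. N. Kotel'nikova, An approach–evasion differential game: stochastic guide, *Proc. Steklov Inst. Math.* 269, Suppl. 1 (2010).

[11] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[12] N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, *Electron. J. Probab.* 4 (1999).

[13] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.

[14] O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

[15] J. Li, J. Zhang and Z. Zhu, Stackelberg games with a robust leader, arXiv:2607.21890.

[16] B. Monmege, J. Parreaux and P.-A. Reynier, Playing stochastically in weighted timed games to emulate memory, arXiv:2105.00984.

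[17] G. P. Papavassilopoulos and J. B. Cruz, Jr., Nonclassical control problems and Stackelberg games, *IEEE Trans. Automat. Control* 24 (1979).

[18] L. S. Pontryagin and E. F. Mishchenko, The problem of evasion in linear differential games (in Russian), *Differ. Uravn.* 7 (1971).

[19] Y. Sannikov, A continuous-time version of the principal–agent problem, *Rev. Econ. Stud.* 75 (2008).

[20] H. von Stackelberg, *Marktform und Gleichgewicht*, Springer, 1934.

[21] B. Tolwinski, A Stackelberg solution of dynamic games, *IEEE Trans. Automat. Control* 28 (1983).

[22] L. Zhang and W. Zhang, Global solutions of stochastic Stackelberg differential games under convex control constraint, arXiv:2107.09315.
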